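\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\Sh}{\mathrm{Sh}}
\newcommand{\G}{\mathcal{G}}
\allowdisplaybreaks[1]

\begin{document}

\title{Between concave games and production-inventory games: the largest
sum-closed domain for population monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Owen point of production-inventory situations is population monotonic,
but it is not determined by the associated game. The Shapley value depends
only on the game, and it is population monotonic on concave games. We ask how
far beyond the concave games any solution can have both properties. We
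consider classes of cost games, over an infinite universe of players, that
contain the monotone concave games and are closed under subgames, renaming of
players and sums. Production-inventory games form such a class. We prove that
a class of this kind admits an efficient and population monotonic solution if
and only if the Shapley value is one, that is, if and only if all its games
have a concave Hart--Mas-Colell potential. No additivity, symmetry or
continuity is required of the solution. Moreover, on the class of all games
with a concave potential, nonemptiness, efficiency and population monotonicity
alone characterize the Shapley value.

\textbf{Key words:} production-inventory games -- population monotonicity --
Shapley value -- potential -- maximal domain

\textbf{2020 AMS Subject classification:} 91A12, 91B32, 90B05
\end{abstract}

\section{Introduction}

This paper studies a question raised by the production-inventory games
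(henceforth: PI-games) of Guardiola et al. (2009). In that model several firms
must meet known demands over a finite number of periods. A coalition may use,
in each period, the lowest production, holding and backlogging costs of its
members. The Owen point charges every firm for its own demand at the unit
costs that result for the grand coalition.

Guardiola et al. (2008) show that the Owen point is the only nonempty,
efficient and anonymous rule that is population monotonic, meaning that no
firm pays more when others join. They also show that it is not
game-theoretical: two situations may have the same game and different Owen
points. Hence no rule with these three properties is population monotonic on
all PI-games if it sees only the costs of the coalitions of firms that are
present. On the other hand, the same paper shows that PI-games are closed
under sums and include the non-negative concave games, where the Shapley value
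is such a rule. It is natural to ask where the boundary lies. \emph{Which
classes between the concave games and the PI-games, closed under sums as both
of these are, admit an efficient and population monotonic solution that
depends only on the game?}

This is not the same as asking whether a given game has a population monotonic
allocation scheme (PMAS), a problem introduced by Sprumont (1990) and studied
for many families of games (see, for instance, Xiao and Fang 2021 and Solymosi
2022). A PMAS is designed with the whole game in view. A solution has to
allocate the cost of a coalition without knowing which larger game it will
turn out to be part of. Thomson (1995) surveys the axiom in this second form.

On concave games there are many population monotonic solutions. They include
the Shapley value (Sprumont 1990, Rosenthal 1990), the egalitarian solution of
Dutta and Ray (1989) (see Dutta 1990), and the generalizations of the latter
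in Hokari (2000). Larger domains are known for particular solutions. Sprumont
(1990) gives a condition, weaker than concavity, under which the Shapley value
is population monotonic. Mar\'{\i}n-Solano and Rafels (1996) show that the
exact condition is concavity of the potential of Hart and Mas-Colell (1989).
The closest result to ours that we know is due to Dietzenbacher and Do\u{g}an
(2024). They find the maximal domain on which population monotonicity is
compatible with selecting an egalitarian core-allocation. (We have translated
these results from profit games to cost games.) In all of them the solution is
given in advance or is restricted by a further axiom.

Here we place no further requirement on the solution. We assume instead that
the class of games contains the monotone concave games and is closed under
subgames, renaming of players and sums. Closure under sums says that
independent joint ventures, possibly with some firms in common, may be settled
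in a single account. Our main result is that, on such a class, \emph{if any
efficient solution is population monotonic, then so is the Shapley value}.
Thus the games with a concave potential form the largest such class on which
the two axioms are compatible. Our second result is that on this largest class
the Shapley value is the only nonempty, efficient and population monotonic
solution. Unlike the characterizations of Shapley (1953) and Young (1985),
this one has no symmetry axiom.

Three ingredients of the proofs come from elsewhere. Bounding population
monotonic shares by means of symmetric subgames is the method of Immorlica et
al. (2008). Averaging over a long range to obtain approximate shift invariance
is a standard device from the theory of amenable groups. Adding a player to
force an allocation is how Guardiola et al. (2008) characterize the Owen
point. The main new ingredient is a family of games played by the lines of a
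grid. It prevents a solution from exploiting the number of ventures in which a
player takes part.

Section \ref{preli} fixes definitions and notation. Section \ref{domain}
proves the main theorem and applies it to PI-games. Section \ref{axiomatic}
characterizes the Shapley value and discusses the hypotheses through examples.
Section \ref{final} contains some final remarks.

\section{\label{preli}Preliminaries}

Let $U$ be an infinite universe of players. A cost game is a pair $(N,c)$,
where $N\subset U$ is finite and nonempty, and $c$ assigns a real number to
every $S\subseteq N$, with $c(\varnothing)=0$. The subgame on a nonempty
coalition $S$ is $(S,c_S)$. A \emph{copy} of a game is obtained by renaming its
players through a bijection. The \emph{sum} of $(N,c)$ and $(N',c')$ is the
game on $N\cup N'$ given by
\[
(c+c')(S)=c(S\cap N)+c'(S\cap N').
\]
A game is monotone if $c(S)\leq c(R)$ whenever $S\subseteq R$, symmetric if
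$c(S)$ depends only on $|S|$, and 0-normalized if $c(\{i\})=0$ for all $i$. For
$x\in\mathbb{R}^N$ we write $x_S=\sum_{i\in S}x_i$.

The dividends of $c$ are the numbers $\Delta_c(R)$ determined by
$c(S)=\sum_{\varnothing\neq R\subseteq S}\Delta_c(R)$. For distinct $i,j\in S$
put
\[
\partial_{ij}c(S)=c(S)-c(S\setminus\{i\})-c(S\setminus\{j\})
+c(S\setminus\{i,j\})=\sum_{\{i,j\}\subseteq R\subseteq S}\Delta_c(R).
\]
The game is concave if all these numbers are non-positive.

We call a class of games \emph{closed} if it contains all subgames, copies and
sums of its members. We call it \emph{rich} if it contains all monotone concave
games. Since our classes will be closed under copies, we allow arbitrary
finite sets as sets of players.

Let $\G$ be a class that contains the subgames of its members. A solution
$\varphi$ on $\G$ assigns a subset of $\mathbb{R}^N$ to every $(N,c)\in\G$. We
use three properties from Guardiola et al. (2008), stated here for games
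instead of situations.

\begin{itemize}
\item[(NE)] \textit{Nonemptiness}. $\varphi(N,c)\neq\varnothing$.

\item[(EF)] \textit{Efficiency}. If $y\in\varphi(N,c)$, then $y_N=c(N)$.

\item[(PM)] \textit{Population monotonicity}. If $i\in S\subseteq N$,
$y\in\varphi(N,c)$ and $z\in\varphi(S,c_S)$, then $y_i\leq z_i$.
\end{itemize}

A solution with these properties for all $(N,c)\in\G$ is a \emph{PM-solution}.
Taking $S=N$ in PM shows that it is single-valued, so we treat $\varphi(N,c)$
as a vector. By PM and EF this vector is a core-allocation:
\begin{equation}
\sum_{i\in S}\varphi_i(N,c)\leq c(S)\quad\text{for all }S\subseteq N.
\label{core}
\end{equation}
A PM-solution is anonymous if renaming the players of a game renames the
coordinates of its allocation in the same way.

The potential of $(N,c)$ (Hart and Mas-Colell 1989) is the game
\[
P_c(S)=\sum_{\varnothing\neq R\subseteq S}\frac{\Delta_c(R)}{|R|}.
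\]
The Shapley value satisfies $\Sh_i(S,c_S)=P_c(S)-P_c(S\setminus\{i\})$. Every
game $Q$ is the potential of exactly one game, namely
\begin{equation}
c(S)=\sum_{i\in S}\bigl(Q(S)-Q(S\setminus\{i\})\bigr). \label{inverse}
\end{equation}
For distinct $i,j\in S$ we have
\begin{equation}
\Sh_i(S,c_S)-\Sh_i(S\setminus\{j\},c_{S\setminus\{j\}})=\partial_{ij}P_c(S)
=\sum_{\{i,j\}\subseteq R\subseteq S}\frac{\Delta_c(R)}{|R|}. \label{second}
\end{equation}
A game with a concave potential will be called a \emph{CP-game}. By
(\ref{second}), the Shapley value is a PM-solution on $\G$ exactly when $\G$
consists of CP-games. Since dividends add when games are added, (\ref{second})
also shows that the class of CP-games is closed. It is rich, because the
Shapley value is population monotonic on concave games (Sprumont 1990).

Finally, a PI-situation specifies, for every firm $i\in N$ and period
$t=1,\dots,T$, an integer demand $d^i_t\geq0$ and non-negative unit costs of
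production, holding and backlogging. A coalition $S$ has access, in every
period, to the lowest cost of each kind among its members. Let $y^*_t(S)$ be
the least cost at which it can then serve one unit of demand of period $t$. The
associated PI-game and the Owen point are
\[
c(S)=\sum_{i\in S}\sum_{t=1}^T d^i_t\,y^*_t(S),\qquad
o_i=\sum_{t=1}^T d^i_t\,y^*_t(N).
\]
The class of PI-games is closed and rich. Subgames and copies are immediate.
Sums on a common set of players are covered by Proposition 3.1 of Guardiola et
al. (2008), and general sums follow by adding firms with zero demand and high
costs. Richness follows from Corollary 3.3 of the same paper, which states that
non-negative concave games are PI-games. These two results are used only to
place PI-games in our framework; the proofs of Theorems \ref{main} and
\ref{unique} do not depend on them.

\section{\label{domain}Closed classes and CP-games}

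This section determines the closed and rich classes that admit a PM-solution.
We begin with three lemmas. The first one allows us to disregard stand-alone
costs and to assume anonymity.

For $K\geq0$ write $c^{+K}$ for the game $c(S)+K|S|$. Given a closed and rich
class $\G$, let
\[
\G^{\circ}=\{(N,c):(N,c^{+K})\in\G\text{ for some }K\geq0\}.
\]

\begin{lemma}
\label{anon}Let $\G$ be closed and rich. Then $\G^{\circ}$ is closed and
contains $\G$ and all concave games. If $\G$ admits a PM-solution and
$\mathcal{F}\subseteq\G^{\circ}$ is finite, then there is an anonymous
PM-solution on the class of all copies of subgames of members of
$\mathcal{F}$.
\end{lemma}

\begin{proof}
Non-negative additive games are monotone and concave, so they belong to $\G$.
In particular, if $c^{+K}\in\G$, the same holds for every larger $K$. Clearly
$\G^{\circ}$ contains $\G$ and is closed under subgames and copies. Suppose
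that $K$ works for both $(N,c)$ and $(N',c')$. Then $(c+c')^{+2K}$ is the sum of
$c^{+K}$, $(c')^{+K}$ and a non-negative additive game, so $c+c'\in\G^{\circ}$.
If $c$ is concave, then $c^{+K}$ is concave and monotone for large $K$, so
$c\in\G^{\circ}$.

Now let $\varphi$ be a PM-solution on $\G$. Choose one $K$ that works for all
members of $\mathcal{F}$, and a finite set $\Omega\subset U$ at least as large
as the set of players of each of them. For a copy $(N,c)$ of a subgame of a
member of $\mathcal{F}$ define
\[
\psi_i(N,c)=\mathbb{E}\bigl[\varphi_{\sigma(i)}\bigl(\sigma(N),
(\sigma c)^{+K}\bigr)\bigr]-K,
\]
where $\sigma:N\rightarrow\Omega$ is a uniformly random injection and
$\sigma c$ is the corresponding copy of $c$. Then $\psi$ is anonymous and
efficient. The restriction of $\sigma$ to a coalition $S$ is a uniformly random
injection of $S$ into $\Omega$. Therefore $\psi$ inherits PM from $\varphi$.
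\end{proof}

The second lemma turns any failure of the Shapley value into a game that is
symmetric except for the dividend of one pair of players.

\begin{lemma}
\label{sym}Let $\G$ be a closed and rich class that admits a PM-solution and
contains a game that is not a CP-game. Then there are integers $n\geq3$ and
$m\geq2$, a number $\delta>0$, and 0-normalized games $f$ and $g$ on
$N=\{1,\dots,n\}$ such that:

\begin{itemize}
\item[(i)] $g\in\G^{\circ}$;

\item[(ii)] $f$ is symmetric and $f=g+(m-1)\,g_{\{1,2\}}$;

\item[(iii)] $g(N)=(n-2)\alpha+2\beta+2\delta$, where $\alpha=f(N)/n$ and
$\beta=f(N\setminus\{2\})/(n-1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Passing to a copy of a subgame, we find $(N,c)\in\G$ with $N=\{1,\dots,n\}$ and
$\partial_{12}P_c(N)>0$. Replace $c$ by the sum of its $(n-2)!$ copies under
the permutations of $3,\dots,n$. By (\ref{second}) the inequality is preserved.
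Now the dividend of a coalition $R\supseteq\{1,2\}$ depends only on its size;
call it $a_{|R|}$.

Applying (\ref{core}) and EF to the subgame on $\{1,2\}$ gives
$c(\{1,2\})\leq c(\{1\})+c(\{2\})$, that is, $a_2\leq0$. Add to $c$ the concave
game whose only nonzero dividend is a small negative number on $\{1,2\}$.
Keeping the same notation, we obtain $c\in\G^{\circ}$ with
\[
a_2<0\quad\text{and}\quad\delta:=\partial_{12}P_c(N)>0.
\]
These inequalities and (\ref{second}) force $n\geq3$.

For an integer $m\geq2$ define $f$ by its dividends:
\[
\Delta_f(R)=\left\{
\begin{array}{cl}
0 & \text{if }|R|=1,\\
m\,a_2 & \text{if }|R|=2,\\
a_{|R|} & \text{if }|R|\geq3.
\end{array}\right.
\]
Let $g$ have the same dividends, except that $\Delta_g(\{1,2\})=a_2$. Then (ii)
holds.

The games $g$ and $c$ have the same dividends on all coalitions that contain
$\{1,2\}$. Hence $\partial_{12}(g-c)$ vanishes identically. For any other pair
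$\{i,j\}$, the number $\partial_{ij}(g-c)(S)$ equals $m\,a_2$ plus a term that
does not depend on $m$. Since $a_2<0$, we can fix $m$ so large that $g-c$ is
concave. By Lemma \ref{anon}, $g=c+(g-c)\in\G^{\circ}$, which is (i).

As $f$ is symmetric, its Shapley value gives $\alpha$ to every player, and that
of its subgame on $N\setminus\{2\}$ gives $\beta$. So (\ref{second}) yields
\[
\alpha-\beta=\partial_{12}P_f(N)=\delta+\frac{(m-1)a_2}{2}.
\]
Therefore $g(N)=n\alpha-(m-1)a_2=n\alpha-2(\alpha-\beta-\delta)$, which is
(iii).
\end{proof}

To see the purpose of this lemma, add $m$ copies of $g$ that share players $1$
and $2$ and are otherwise disjoint. By (ii), the players of any one copy form
the symmetric subgame $f$. So an anonymous PM-solution charges at most $\alpha$
to every player other than $1$ and $2$. If it also charged at most $m\beta$ to
each of these two, it would contradict (iii). The obstacle is that the subgame
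without player $2$ is not symmetric. In it, player $1$ belongs to $m$ copies
and everybody else to one, and a solution may well charge more than $m\beta$ to
such a player. We therefore embed this configuration in larger games, where the
number of copies to which a player belongs says almost nothing about the role
of that player.

Let $(M,u)$ be a game and let $k=(k_p)_{p\in M}$ be a vector of positive
integers. Consider the grid $X=\prod_{p\in M}\{1,\dots,k_p\}$. For $x\in X$, let
$x_{-p}$ be $x$ with coordinate $p$ deleted. We call the pair $(p,x_{-p})$ the
\emph{line of direction $p$ through $x$}. The \emph{grid game} $u[k]$ has the
lines as its players. It is the sum, over all $x\in X$, of the copy of $u$ in
which each $p\in M$ is replaced by the line of direction $p$ through $x$. Its
grand coalition has cost $|X|\,u(M)$.

Now take $n$, $m$, $f$ and $g$ as in Lemma \ref{sym}, and put
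\[
f'=f_{N\setminus\{2\}}=g_{N\setminus\{2\}}.
\]
For $k=(k_1,\dots,k_n)$, with grid $X$, we define a game $H(k)$. Its players are
the lines of directions $1$ and $2$, together with $m$ duplicates
$(p,x_{-p},r)$, $r=1,\dots,m$, of every line of direction $p\geq3$. The game is
the sum, over all pairs $(x,r)\in X\times\{1,\dots,m\}$, of the copy of $g$ in
which players $1,2,3,\dots,n$ are replaced by
\[
(1,x_{-1}),\quad(2,x_{-2}),\quad(3,x_{-3},r),\quad\dots,\quad(n,x_{-n},r).
\]
Thus $H(k)\in\G^{\circ}$, and its grand coalition has cost $m|X|\,g(N)$.

\begin{lemma}
\label{grid}The game $H(k)$ has the following subgames.

\begin{itemize}
\item[(a)] For every $r$, the lines of directions $1$ and $2$ and the
duplicates with index $r$ form a copy of $f[k]$, with the same directions.

\item[(b)] For every $\xi\in\{1,\dots,k_2\}$, the players of directions other
than $2$ with $x_2=\xi$ form a copy of $f'[mk_1,k_3,\dots,k_n]$, with the same
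directions.

\item[(c)] For every $\xi\in\{1,\dots,k_1\}$, the players of directions other
than $1$ with $x_1=\xi$ form a copy of $f'[mk_2,k_3,\dots,k_n]$, in which
direction $2$ takes the role of direction $1$.
\end{itemize}
\end{lemma}

\begin{proof}
A subgame of a sum is obtained by restricting each summand.

(a) Fix $x\in X$. The summand $(x,r)$ lies entirely in the coalition. Each of
the $m-1$ summands $(x,r')$ with $r'\neq r$ meets the coalition in the lines of
directions $1$ and $2$ through $x$, and restricts to $g_{\{1,2\}}$. By Lemma
\ref{sym}(ii), these $m$ summands add up to a copy of $f$ on the lines through
$x$.

(b) A summand $(x,r)$ with $x_2\neq\xi$ does not meet the coalition. If
$x_2=\xi$, it loses only its player of direction $2$, and restricts to a copy
of $f'$. Index these summands by the points $((x_1,r),x_3,\dots,x_n)$, regarding
$(x_1,r)$ as a single coordinate with $mk_1$ values. The player $(1,x_{-1})$ of
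such a summand is specified by all coordinates but the first. For $p\geq3$, its
player $(p,x_{-p},r)$ is specified by all coordinates but $x_p$. These are
exactly the lines of the new grid.

(c) Exchange the roles of $1$ and $2$ in (b). This leaves $g$ unchanged.
\end{proof}

We can now prove our main result.

\begin{theorem}
\label{main}Let $\G$ be a closed and rich class of cost games. The following
statements are equivalent.

\begin{itemize}
\item[(1)] Some solution on $\G$ satisfies NE, EF and PM.

\item[(2)] The Shapley value satisfies NE, EF and PM on $\G$.

\item[(3)] Every game in $\G$ is a CP-game.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (3) implies (2) by (\ref{second}), and (2) implies (1). Suppose that
(1) holds and (3) fails. Take $n,m,\delta,f,g,\alpha,\beta$ from Lemma
\ref{sym}, and fix an integer
\begin{equation}
L>\frac{(n-1)|\beta|}{\delta}. \label{L}
\end{equation}
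Let $\mathcal{F}$ consist of the games $H(k)$ and $f'[k']$, where the entries
of $k$ and $k'$ range over $\{1,m,\dots,m^{L-1}\}$. This is a finite subset of
$\G^{\circ}$. Let $\psi$ be the anonymous PM-solution given by Lemma
\ref{anon}. By Lemma \ref{grid}, it is defined on all the games that occur
below.

For $p\in N$, let $A_p(k)$ be the total amount that $\psi$ charges to the lines
of direction $p$ in $f[k]$, divided by the number of points of the grid. For
$p\in N\setminus\{2\}$, define $B_p(k')$ in the same way from $f'[k']$. By EF,
\begin{equation}
\sum_{p\in N}A_p(k)=n\alpha,\qquad
\sum_{p\in N\setminus\{2\}}B_p(k')=(n-1)\beta. \label{sums}
\end{equation}
The game $f'[k']$ is 0-normalized, so (\ref{core}) gives $B_p(k')\leq0$ for all
$p$. Together with (\ref{sums}), this yields
\begin{equation}
-(n-1)|\beta|\leq B_1(k')\leq0. \label{bounded}
\end{equation}

We bound the payment of every player of $H(k)$ by applying PM to one of the
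subgames in Lemma \ref{grid}. By (a), the duplicates with a given index $r$ pay
at most $|X|\sum_{p\geq3}A_p(k)$ in total. The lines of direction $1$ are
partitioned among the $k_2$ subgames in (b), whose grids have $m|X|/k_2$ points
each. So these lines pay at most $m|X|\,B_1(mk_1,k_3,\dots,k_n)$ in total.
Likewise, by (c), the lines of direction $2$ pay at most
$m|X|\,B_1(mk_2,k_3,\dots,k_n)$. By EF, all payments add up to $m|X|\,g(N)$.
Dividing by $m|X|$, we obtain
\begin{equation}
g(N)\leq\sum_{p=3}^nA_p(k)+B_1(mk_1,k_3,\dots,k_n)+B_1(mk_2,k_3,\dots,k_n).
\label{key}
\end{equation}

Now draw $k_1,\dots,k_n$ independently and uniformly from
$\{1,m,\dots,m^{L-1}\}$. Since $f$ is symmetric, permuting the entries of $k$
produces a copy of $f[k]$ with the directions permuted. As $\psi$ is anonymous,
all the $A_p(k)$ have the same expectation. The same reasoning applies to $f'$.
Hence (\ref{sums}) gives
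\[
\mathbb{E}[A_p(k)]=\alpha\ \text{ for all }p,\qquad
\mathbb{E}[B_1(k_1,k_3,\dots,k_n)]=\beta.
\]
For fixed $\bar k=(k_3,\dots,k_n)$, the effect of multiplying $k_1$ by $m$
telescopes. By (\ref{bounded}),
\[
\frac1L\sum_{t=0}^{L-1}\bigl(B_1(m^{t+1},\bar k)-B_1(m^t,\bar k)\bigr)
=\frac{B_1(m^L,\bar k)-B_1(1,\bar k)}{L}\leq\frac{(n-1)|\beta|}{L}.
\]
By (\ref{L}), each of the last two terms in (\ref{key}) therefore has
expectation smaller than $\beta+\delta$. Taking expectations in (\ref{key}), we
conclude that
\[
g(N)<(n-2)\alpha+2\beta+2\delta.
\]
This contradicts Lemma \ref{sym}(iii).
\end{proof}

A rule for PI-situations is game-theoretical if it treats alike any two
situations with the same game. Restricting a situation to a coalition yields
the corresponding subgame. So, for a closed class $\G$ of PI-games, a
game-theoretical rule satisfying NE, EF and PM on the situations whose games
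lie in $\G$ is the same thing as a PM-solution on $\G$. The first part of the
next corollary thus answers the question of the introduction.

\begin{corollary}
\label{cor}(a) Among the closed and rich classes that admit a PM-solution there
is a largest one, the class of CP-games. Among those that consist of PI-games,
the largest one is the class of PI-games with a concave potential.

(b) The smallest closed and rich class containing a given family of games
admits a PM-solution if and only if every member of the family is a CP-game.
\end{corollary}

\begin{proof}
The CP-games and the PI-games form closed and rich classes, and these two
properties are preserved under intersections. Apply Theorem \ref{main}.
\end{proof}

Part (b) reduces a question about games with arbitrarily many players to a
finite test on each generator. We end the section with a family of
PI-situations for which the test gives an exact threshold.

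\begin{example}
\label{theta}Let $\theta\geq0$. Consider three firms and three periods, with all
holding and backlogging costs equal to $\theta+1$ and the following data:
\[
\begin{tabular}{|c|c|c|c||c|c|c|}
\hline
& \multicolumn{3}{|c||}{Demand} & \multicolumn{3}{|c|}{Production}\\ \hline
Firm 1 & 1 & 0 & 0 & 1 & 0 & 0\\ \hline
Firm 2 & 0 & 1 & 0 & 1 & 1 & 0\\ \hline
Firm 3 & 0 & 0 & 1 & 1 & 1 & $\theta$\\ \hline
\end{tabular}
\]
The PI-game $c^{\theta}$ has $c^{\theta}(\{3\})=\theta$, and every other nonempty
coalition has cost $1$. The dividends are $-1$ on $\{1,2\}$, $-\theta$ on
$\{1,3\}$ and on $\{2,3\}$, and $\theta$ on $\{1,2,3\}$. Hence $c^{\theta}$ is
concave if and only if $\theta\leq1$. By (\ref{second}), it is a CP-game if and
only if $\theta\leq3/2$. So the smallest closed and rich class containing
$c^{\theta}$ admits a PM-solution exactly when $\theta\leq3/2$.

For $3/2<\theta\leq2$ the obstruction cannot be seen in $c^{\theta}$ itself. The
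Shapley values of its proper subgames bound the three payments by
$1-\theta/2$, $1-\theta/2$ and $\theta/2$, and these bounds add up to at least
$1$. Thus the Shapley value on the CP-games extends to a PM-solution that also
covers all copies of $c^{\theta}$. The conflict appears only when sums are
formed.
\end{example}

\section{\label{axiomatic}Characterization of the Shapley value}

Theorem \ref{main} concerns existence. A closed and rich class may have many
PM-solutions, as the class of concave games does. We now show that on the
largest class no freedom is left.

\begin{theorem}
\label{unique}A solution on the class of CP-games satisfies NE, EF and PM if and
only if it is the Shapley value. The same holds on the class of non-negative
CP-games.
\end{theorem}

\begin{proof}
(If) This follows from (\ref{second}).\medskip

\noindent(Only if) Let $\varphi$ be a PM-solution, let $(N,c)$ be a CP-game, and
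put $s=\Sh(N,c)$. Take a player $k\notin N$ and a number $K$. Define a game $Q$
on $\widetilde N=N\cup\{k\}$ by
\[
Q(S)=P_c(S),\qquad Q(S\cup\{k\})=K+s_S\qquad(S\subseteq N).
\]
We claim that $Q$ is concave. For distinct $i,j\in S\subseteq N$ we have
$\partial_{ij}Q(S)\leq0$ and $\partial_{ij}Q(S\cup\{k\})=0$. For
$i\in S\subseteq N$, population monotonicity of the Shapley value gives
\[
\partial_{ik}Q(S\cup\{k\})=s_i-\Sh_i(S,c_S)\leq0.
\]
So the game $(\widetilde N,\widetilde c)$ with potential $Q$ is a CP-game. By
(\ref{inverse}), its subgame on $N$ is $c$, and
\[
\widetilde c(S\cup\{k\})=K+2s_S-P_c(S)\qquad(S\subseteq N).
\]
If $c$ is non-negative, we choose $K$ so large that $\widetilde c$ is
non-negative too.

For every $i\in N$,
\[
\widetilde c(\widetilde N)-\widetilde c(\widetilde N\setminus\{i\})
=2s_i-\bigl(P_c(N)-P_c(N\setminus\{i\})\bigr)=s_i.
\]
Hence EF and (\ref{core}), applied to $\widetilde N\setminus\{i\}$, give
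$\varphi_i(\widetilde N,\widetilde c)\geq s_i$. By PM,
$\varphi_i(N,c)\geq s_i$ for all $i\in N$. Both vectors add up to $c(N)$, so
$\varphi(N,c)=s$.
\end{proof}

The three properties are logically independent. The empty solution satisfies
all but NE, the vector of stand-alone costs satisfies all but EF, and equal
division satisfies all but PM.

\begin{remark}
Theorem \ref{unique} is a counterpart, for games, of Theorem 4.12 of Guardiola
et al. (2008), which characterizes the Owen point on all PI-situations by NE,
EF, PM and anonymity. A similar extension shows that anonymity can be omitted
there as well. Add a firm $k$ with zero demand whose costs are, in every
period, the lowest ones in $N$. Then $c(N\cup\{k\})=c(N)$, $c(\{k\})=0$ and
$c(\{i,k\})=o_i$. Suppose that a rule satisfying NE, EF and PM selects $y$ for
$N$ and $z$ for $N\cup\{k\}$. Then $z_k\leq0$ and $z_i\leq y_i$ for $i\in N$,
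and EF turns these inequalities into equalities. Comparing with the coalition
$\{i,k\}$ gives $y_i=z_i+z_k\leq o_i$. By EF, $y=o$.
\end{remark}

We finish with three examples on the hypotheses of Theorem \ref{main}. They
show that closure under sums, closure under copies and the unbounded number of
players are all needed. The first one also shows that, without closure under
sums, there is no largest domain at all.

\begin{example}
On $\{1,2,3\}$ let $c(\{1\})=2$ and $c(S)=|S|$ for every other coalition. This
game is not concave, but its proper subgames are. The class formed by the
concave games and the copies of $c$ is rich and closed under subgames and
copies. On concave games take the Dutta--Ray solution, which selects the
Lorenz-dominant core-allocation and is population monotonic (Dutta 1990). It
charges $1$ to every player in the two-player subgames of $c$. So it extends to
a PM-solution that selects $(1,1,1)$ in $c$.

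However, the Shapley values of the proper subgames of $c$ bound the three
payments by $3/2$, $1/2$ and $1/2$, and these add up to less than $3$. Hence $c$
is not a CP-game. Moreover, by Theorem \ref{unique}, no class containing both
$c$ and all CP-games admits a PM-solution.
\end{example}

\begin{example}
Fix a linear order on $U$, and charge every player the marginal cost of joining
the players that precede it. This solution is efficient and additive. The games
on whose subgames it is population monotonic therefore form a class that is
closed under subgames and sums. This class contains the concave games. If the
three firms of Example \ref{theta} are ordered as $1,2,3$, it also contains
$c^{\theta}$ for every $\theta\geq0$.
\end{example}

\begin{example}
Suppose that the universe has only $q\geq3$ players. Let $\G$ consist of the
CP-games with fewer than $q$ players and of the games $(N,c)$ with $q$ players
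whose proper subgames are CP-games and that satisfy
\begin{equation}
c(N)\leq\sum_{i\in N}\mu_i,\quad\text{where}\quad
\mu_i=\min_{j\neq i}\Sh_i(N\setminus\{j\},c_{N\setminus\{j\}}). \label{top}
\end{equation}
All CP-games with $q$ players satisfy (\ref{top}), and (\ref{top}) is preserved
under sums. So $\G$ is closed and rich. A PM-solution is given by the Shapley
value on games with fewer than $q$ players, and by $\mu_i-(\mu_N-c(N))/q$ on
the others.

Now let $c$ be the game with $q$ players whose potential has the following
nonzero dividends: $-1$ on $\{1,2\}$, $-4$ on every other pair, and $2$ on $N$.
Its proper subgames are CP-games. We have $\partial_{12}P_c(N)=1$, and
$\partial_{ij}P_c(N)=-2$ for all other pairs. By (\ref{second}),
$\mu_N-c(N)=-2+2(q-2)\geq0$. Thus $c\in\G$, although $c$ is not a CP-game.
\end{example}

\section{\label{final}Concluding Remarks}

When the demands and costs of the firms are known, the Owen point is population
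monotonic on all PI-situations. We have determined what can be achieved when
only the game is known, for classes that contain the monotone concave games and
are closed under subgames, copies and sums. On such a class a PM-solution
exists exactly when all potentials are concave. Non-additive and non-anonymous
solutions are plentiful on concave games, but none of them works on a class of
this kind where the Shapley value fails. On the class of all CP-games, the
Shapley value is the only one that remains.

Two questions are left open. The first is whether Theorem \ref{main} holds for
closed classes that are not rich. Apart from the normalization in Lemma
\ref{anon}, richness was used only in Lemma \ref{sym}. The second is how many
players are needed to exhibit the impossibility. Our proof uses at most
$n\,m^{(n-1)L}$ of them. In Example \ref{theta} this bound grows exponentially
in $1/(\theta-3/2)$ as $\theta$ decreases to $3/2$, and we do not know whether
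a polynomial number suffices.

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}}

\item Dietzenbacher B, Do\u{g}an E (2024) Population monotonicity and
egalitarianism. Research Memorandum, Maastricht University

\item Dutta B (1990) The egalitarian solution and reduced game properties in
convex games. Int J Game Theory 19:153-169

\item Dutta B, Ray D (1989) A concept of egalitarianism under participation
constraints. Econometrica 57:615-635

\item Guardiola LA, Meca A, Puerto J (2008) Production-inventory games and
PMAS-games: characterizations of the Owen point. Math Soc Sci 56:96-108.
Statements are numbered as in the arXiv version (2024)

\item Guardiola LA, Meca A, Puerto J (2009) Production-inventory games: a new
class of totally balanced combinatorial optimization games. Games Econ Behav
65:205-219

\item Hart S, Mas-Colell A (1989) Potential, value, and consistency.
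Econometrica 57:589-614

\item Hokari T (2000) Population monotonic solutions on convex games. Int J
Game Theory 29:327-338

\item Immorlica N, Mahdian M, Mirrokni VS (2008) Limitations of cross-monotonic
cost-sharing schemes. ACM Trans Algorithms 4(2), Article 24

\item Mar\'{\i}n-Solano J, Rafels C (1996) Convexity versus average convexity:
potential, PMAS, the Shapley value and simple games. Working paper, Universitat
de Barcelona

\item Rosenthal EC (1990) Monotonicity of the core and value in dynamic
cooperative games. Int J Game Theory 19:45-57

\item Shapley LS (1953) A value for $n$-person games. Contributions to the
Theory of Games vol. II, Annals of Math Studies 28:307-317

\item Solymosi T (2022) Assignment games with population monotonic allocation
schemes. arXiv:2210.17373

\item Sprumont Y (1990) Population monotonic allocation schemes for cooperative
games with transferable utility. Games Econ Behav 2:378-394

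\item Thomson W (1995) Population-monotonic allocation rules. In: Barnett W,
Moulin H, Salles M, Schofield N (eds) Social Choice, Welfare and Ethics.
Cambridge University Press, 79-124

\item Xiao H, Fang Q (2021) Population monotonicity in matching games.
arXiv:2105.00621

\item Young HP (1985) Monotonic solutions of cooperative games. Int J Game
Theory 14:65-72

\end{list}

\end{document}
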